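# The Price of Non-Negative Weights with Correlated Monotone Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study IV estimation with a binary treatment, controls, and $k$ correlated binary instruments that have full support and each move everybody weakly toward treatment. We show that any combination of the instruments, centered given the controls, can be replaced by one that weights every complier group non-negatively, has at least the same covariance with the treatment, and has at most $1/(1-\tau^2)$ times the variance. The number $\tau<1$ is explicit. For every $k$, it is at most the spectral radius $\lambda$ of the matrix of largest absolute conditional correlations between the instruments. The factor is sharp, and once $\lambda$ may exceed one, the loss can be exponential in $k$. With precision measured at constant effects, these worst-case losses bind for all inference procedures that remain causal under heterogeneous effects. The proof also gives a quantitative form of the FKG inequality.

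## 1. Introduction

Chetverikov, Hahn, Liao and Sheng (2023), henceforth CHLS, consider one binary instrument and address the problems of 2SLS identified by Blandhol et al. (2022). They show that a logit residual, used in place of the linear residual, yields non-negative complier weights under transparent conditions. With several instruments, they recommend reporting one estimate per instrument, because aggregation requires more structure (their Remark 2.5).

Aggregation is indeed problematic. When instruments are negatively correlated, even fully saturated 2SLS can weight some compliers negatively (Mogstad, Torgovitsky and Walters, 2021). But researchers aggregate to gain precision. We ask how much of that gain survives if the estimand must have a causal interpretation.

We assume that the instruments are binary, valid and of full support given the controls, and that treatment is increasing in each of them. Our main result is that every centered combination of the instruments can be repaired. The new combination gives each complier group an unnormalized weight that is non-negative and at least as large as before. Its conditional variance is larger by a factor of at most
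$$
\frac1{1-\tau^2},\qquad \tau=\frac{\lambda_-}{\lambda_-+\gamma}.
$$
Here $\lambda_-$ measures the negative conditional correlations between the instruments, and $\gamma$ is the spectral gap of their distribution. The repair uses no information on treatments or outcomes.

We always have $\tau\le\lambda$, where $\lambda$ is the spectral radius of the matrix of largest absolute conditional correlations. For example, suppose that each instrument has conditional correlation at most $0.1$ in absolute value with three others, and zero with the rest. Then the price is below 10%, for any number of instruments and any first stage. This holds although the number of complier groups grows doubly exponentially in $k$.

The result is equivalent to a correlation inequality: under any strictly positive distribution on $\{0,1\}^k$, any two increasing functions have correlation at least $-\tau$. The case $\lambda_-=0$ is the inequality of Fortuin, Kasteleyn and Ginibre (1971). We prove an analogue for continuous instruments whose log-density is smooth with bounded Hessian and whose distribution satisfies a Poincaré inequality.

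We then derive an efficiency bound for all confidence limits that are valid for *some* convex average of treatment effects. It is evaluated at constant-effect designs with bounded errors in which every response type is present. The bound shows that no procedure improves on the factor $1/(1-\tau^2)$ in the worst case. It also shows that $\lambda=1$ is an exact threshold, above which the unavoidable loss can be exponential in $k$. Finally, for fixed $k$, we give an estimator based on $k$ logit regressions. It inherits the double robustness of CHLS and comes arbitrarily close to the bound when its working models are correct.

Earlier work on several instruments takes two routes. One gives conditions under which familiar estimands are already causal. These are non-negative correlation of two instruments (Mogstad et al., 2021), positive regression dependence (Chow and Kasahara, 2026), and association (Yu, 2026). Hahn et al. (2024) give related necessary conditions for shift-share designs. The other route identifies particular complier averages under arbitrary dependence, for instance by varying one instrument while holding the others fixed (Goff, 2024). Our residuals are built from such comparisons. To our knowledge, neither route bounds the precision that must be lost when positive dependence fails.

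Approximate FKG inequalities are known for uniform distributions on monotone subsets of the cube (Fei and Ferreira Pinto, 2025) and within phases of monotone spin systems (Mukherjee and Winstein, 2026). Ours covers all strictly positive distributions. The idea of deriving correlation inequalities from a sign property of an operator on vector fields is due to Helffer and Sjöstrand (1994). Discrete Bochner identities were used for spectral gaps by Boudou et al. (2006). Gap bounds in terms of pairwise angles or correlations appear in Kassabov (2011) and Peyre (2010), and we do not claim the bound $\gamma\ge1-\lambda$ below as new.

Section 2 contains the main theorem, Section 3 the efficiency bound, and Section 4 the estimator. Proofs are in the Appendix.

## 2. Causal Combinations of Instruments

Let $Z\in\{0,1\}^k$ be the instruments and $X$ the controls. Each unit has a response type $G:\{0,1\}^k\to\{0,1\}$ and square-integrable potential outcomes, and
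$$
T=G(Z),\qquad Y=Y(1)T+Y(0)(1-T).
$$
Throughout, "increasing" means weakly increasing in every coordinate.

**Assumption 2.1.** $Z\perp(Y(0),Y(1),G)\mid X$, and $\mathbb P(Z=z\mid X)$ is bounded away from zero for every $z$.

**Assumption 2.2.** $G$ is increasing with probability one.

Assumption 2.2 is the vector monotonicity of Goff (2024). Unlike the condition of Imbens and Angrist (1994), it lets units differ in which instruments matter to them. The size of the lower bound in Assumption 2.1 does not enter the inequalities of this section.

Let $\mathcal G$ be the set of increasing types and $\mathcal C\subset\mathcal G$ the non-constant ones, which are the complier groups. Write
$$
\omega_g(x)=\mathbb P(G=g\mid X=x),\qquad \Delta_g(x)=\mathbb E[Y(1)-Y(0)\mid G=g,X=x].
$$
The first stage $\pi(z,x)=\mathbb E[T\mid Z=z,X=x]=\sum_g\omega_g(x)g(z)$ is increasing in $z$.

A *combination* is a square-integrable $\phi=\phi(Z,X)$ with $\mathbb E[\phi\mid X]=0$. Fully saturated 2SLS uses $\phi_0=\pi-\mathbb E[\pi\mid X]$. Put $c_g(\phi)=\mathbb E[\phi\,g(Z)\mid X]$. By Assumption 2.1,
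$$
\frac{\mathbb E[Y\phi]}{\mathbb E[T\phi]}
=\frac{\sum_{g\in\mathcal C}\mathbb E[\Delta_g(X)\,\omega_g(X)\,c_g(\phi)]}{\sum_{g\in\mathcal C}\mathbb E[\omega_g(X)\,c_g(\phi)]}. \tag{2.1}
$$
We call $\phi$ *causal* if $c_g(\phi)\ge0$ for all $g\in\mathcal G$. In that case (2.1), whenever defined, is a convex average of complier effects.

Let $e_j=\mathbb P(Z_j=1\mid Z_{-j},X)$ and $v_j=e_j(1-e_j)$. Let $\partial_jf$ be the change in $f$ when $z_j$ moves from 0 to 1. Consider combinations of the form
$$
r=\sum_{j=1}^k w_j(Z_{-j},X)\,(Z_j-e_j),\qquad w_j\ge0. \tag{2.2}
$$
They are causal, because $\mathbb E[rf\mid X]=\sum_j\mathbb E[v_jw_j\,\partial_jf\mid X]$ for every $f$. This identity also shows that the dual of the cone (2.2) consists of the increasing functions. By Farkas' lemma, every causal combination therefore has the form (2.2). The difficulty is to choose the $w_j$ well.

Fix a value of $X$ and suppress it. Let $\rho_{ij}=\mathrm{Corr}(Z_i,Z_j\mid Z_{-ij})$, and write $a^\pm=\max(\pm a,0)$. Define $\lambda$ and $\lambda_-$ as the largest eigenvalues of the symmetric matrices with zero diagonal and off-diagonal entries
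$$
\max_{z_{-ij}}|\rho_{ij}|\qquad\text{and}\qquad \max_{z_{-ij}}\rho_{ij}^-,
$$
respectively. Let $\gamma$ be the largest number such that
$$
\gamma\,\mathrm{Var}(f)\le\sum_{j=1}^k\mathbb E[\mathrm{Var}(f\mid Z_{-j})]\quad\text{for all }f.
$$
This is the spectral gap of the Gibbs sampler for $Z$. It is positive by full support and equals one for independent instruments. Set $\tau=\lambda_-/(\lambda_-+\gamma)$. All four numbers are functions of $X$.

**Theorem 2.1.** *Let Assumption 2.1 hold. For every combination $\phi$ there is a combination $r$ of the form (2.2), determined by $\phi$ and the distribution of $Z$ given $X$, such that*
$$
c_g(r)\ge\max\{c_g(\phi),0\}\ \text{ for all }g\in\mathcal G,
\qquad
\mathbb E[r^2\mid X]\le\frac{\mathbb E[\phi^2\mid X]}{1-\tau^2}. \tag{2.3}
$$
*Moreover, $\gamma\ge1-\lambda$, and hence $\tau\le\lambda$.*

Different combinations generally have different estimands. We therefore compare precision at constant effects, where the estimands agree. Let $m(X)=\mathbb E[Y(0)\mid X]$ and $\sigma^2(X)=\mathrm{Var}(Y(0)\mid X)$. At constant effects, the IV regression of $Y-m(X)$ on $T$ with instrument $\phi$ has asymptotic variance
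$$
\mathrm{AV}(\phi)=\mathbb E[\sigma^2(X)\phi^2]\big/(\mathbb E[T\phi])^2 .
$$

**Corollary 2.1.** *Let Assumptions 2.1 and 2.2 hold, with $\tau\le\bar\tau<1$ almost surely and $\mathbb E[T\phi]>0$. Then the estimand of $r$ is a convex average of complier effects under arbitrary effect heterogeneity. In addition, $\mathbb E[Tr]\ge\mathbb E[T\phi]$ and $\mathrm{AV}(r)\le\mathrm{AV}(\phi)/(1-\bar\tau^2)$.*

The combination $\phi$ may come from a misspecified first stage and need not be increasing. If no conditional correlation is negative, then $\tau=0$, and every combination is matched or beaten by a causal one.

**Corollary 2.2.** *Under any strictly positive distribution on $\{0,1\}^k$, all non-constant increasing functions $f_1,f_2$ satisfy*
$$
\mathrm{Corr}(f_1,f_2)\ \ge\ -\frac{\lambda_-}{\lambda_-+\gamma}\ \ge\ -\lambda .
$$

The proof of Theorem 2.1 is constructive. There are many ways to write $\phi=\sum_jw_j(Z_j-e_j)$ with weights of either sign. We take the one that minimizes an explicit quadratic form and replace its negative weights by zero. This problem has $k2^{k-1}$ unknowns. For increasing $\phi$, such as $\phi_0$, the following alternative can be simulated in fewer than $k$ redraws on average.

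**Algorithm 2.1 (Averaged increments).** Given $x$, $j$ and $z_{-j}$:

1. Let $\nu_j$ be the distribution on $\{0,1\}^{k-1}$ proportional to $v_j$ times the distribution of $Z_{-j}$ given $X=x$.
2. Start at $z_{-j}$. At each step, stop with probability $(1+\lambda)/(k+\lambda)$. Otherwise choose $i\ne j$ uniformly and redraw coordinate $i$ from $\nu_j$, given the other coordinates.
3. Let $w_j(z_{-j},x)$ be the expected value of $\partial_j\phi$ at the stopping point.

**Theorem 2.2.** *Let Assumption 2.1 hold, and let the combination $\phi$ be increasing in $z$. The weights of Algorithm 2.1 are non-negative, and the resulting $r$ in (2.2) satisfies*
$$
\mathbb E[(r-\phi)^2\mid X]\le\lambda^2\,\mathbb E[\phi^2\mid X].
$$
*In particular, if Assumption 2.2 holds, $\phi=\phi_0\neq0$, $\sigma^2(X)$ is constant and $\lambda\le\bar\lambda<1$, then $\mathrm{AV}(r)\le\mathrm{AV}(\phi_0)/(1-\bar\lambda^2)$.*

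If the first stage is additive, $\pi=\pi_0(x)+\sum_ja_jz_j$, the algorithm returns $w_j=a_j$. One keeps the first-stage coefficients and replaces each instrument by its residual given the controls and the other instruments.

**Remark 2.1.** Suppose that $e_j=\Lambda(X^\top\theta_j+\sum_{i\ne j}\theta_{ij}Z_i)$ for all $j$, where $\Lambda$ is the logistic function. Then $\theta_{ij}=\theta_{ji}$ is a conditional log odds ratio and has the sign of $\rho_{ij}$. Also $\rho_{ij}^2=\partial_ie_j\,\partial_je_i$, so $|\rho_{ij}|\le\tanh(|\theta_{ij}|/4)$. The logit coefficients thus bound the price uniformly in $X$. For example, $\tau\le\max_j\sum_{i\ne j}|\theta_{ij}|/4$. ∎

The same argument applies to continuous instruments. We state the result at a fixed value of $X$.

**Theorem 2.3.** *Let $Z$ have density $e^{-\Psi}$ on $\mathbb R^k$, where $\Psi\in C^\infty$ has bounded Hessian. Suppose that*

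*(i) $\gamma\,\mathrm{Var}(f)\le\mathbb E\|\nabla f\|^2$ for some $\gamma>0$ and all $f\in C_c^\infty$;*

*(ii) $\nabla^2\Psi(z)-D(z)$ has non-positive off-diagonal entries, for some measurable symmetric $D(z)$ with operator norm at most $\lambda_-$.*

*Put $\tau=\lambda_-/(\lambda_-+\gamma)$. For every mean-zero $\phi\in L^2$ there is a mean-zero $r$ satisfying (2.3) for all increasing Borel $g:\mathbb R^k\to\{0,1\}$. Any two increasing functions with finite positive variances have correlation at least $-\tau$.*

For example, if $aI\preceq\nabla^2\Psi\preceq bI$ with $a>0$, take $D=\nabla^2\Psi-\frac{a+b}2I$ and $\gamma=a$ (Brascamp and Lieb, 1976). This gives $\tau=(b-a)/(b+a)$.

## 3. Efficiency Bound

We return to binary instruments and ask whether a procedure other than linear IV could pay a lower price.

**Assumption 3.1.** Under $P$, Assumptions 2.1 and 2.2 hold and $Y(1)-Y(0)=\beta$ is constant. The error $\varepsilon=Y(0)-m(X)$ is bounded. The variance $\sigma^2(X)$ and the probabilities $\mathbb P(G=g\mid\varepsilon,X)$, $g\in\mathcal G$, are bounded away from zero.

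Types may depend on $\varepsilon$, so treatment can be endogenous. For each $x$, let $r_*(\cdot,x)$ be the least-squares projection of $\phi_0(\cdot,x)$ onto the cone of causal combinations. Define
$$
I_0=\mathbb E[\phi_0^2/\sigma^2(X)],\qquad I_*=\mathbb E[r_*^2/\sigma^2(X)].
$$
The number $I_0$ is the information about $\beta$ in the constant-effect moment restriction (Chamberlain, 1987). We show that $I_*$ replaces it when inference must remain causal under heterogeneity.

Let $\overline\Delta$ be the essential supremum of $\max_g\Delta_g(X)$. A valid lower confidence limit for any convex average of the $\Delta_g(X)$, even one with data-dependent weights, is also valid for $\overline\Delta$. We require only this.

**Theorem 3.1.** *Let Assumption 3.1 hold. Then*
$$
\mathbb E[(1-\tau^2)\phi_0^2/\sigma^2(X)]\le I_*\le I_0 .
$$
*There is a family $P_t$, defined for small $|t|$, that satisfies Assumptions 2.1 and 2.2, has $P_0=P$, leaves the distribution of $(Z,X)$ unchanged, and has the following property. Let $\widehat b_n$ be any statistic of $n$ independent observations such that*
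$$
\liminf_n P_{t_n}\big(\widehat b_n\le\overline\Delta(P_{t_n})\big)\ge1-\alpha\quad\text{whenever }t_n=O(n^{-1/2}),
$$
*where $\alpha\in(0,1)$. Then, for every $d>0$,*
$$
\limsup_n P\big(\widehat b_n>\beta-d/\sqrt n\big)\le\Phi\big(d\sqrt{I_*}-z_{1-\alpha}\big), \tag{3.1}
$$
*where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The symmetric statement holds for upper limits.*

The right side of (3.1) is what a normal estimator with asymptotic variance $1/I_*$ achieves. Thus $I_*/I_0$ bounds the share of information that any causal procedure retains, even if the distribution of the instruments is known.

**Theorem 3.2.** *Consider designs without controls that satisfy Assumption 3.1.*

*(i) For every even $k$ and every $\tau_0\in(0,1)$, there is a distribution of $Z$ with $\tau=\tau_0$ for which the infimum of $I_*/I_0$ over designs is $1-\tau_0^2$. When $k=2$, it also has $\lambda=\tau_0$.*

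*(ii) For every $\theta>1$, there is $c>0$ such that the following holds for all large $k\equiv2\pmod 4$. There is a design whose instruments follow the logit model of Remark 2.1, with*
$$
\lambda\le\theta,\qquad \Lambda(-2\theta)\le e_j\le\Lambda(2\theta)\ \text{ for all }j,\qquad I_*/I_0\le e^{-ck}.
$$

Hence, over all $k$ and all designs with $\lambda\le\theta$, the worst-case share is exactly $1-\theta^2$ when $\theta<1$, and two instruments already give this infimum. When $\theta>1$, the share can be exponentially small despite overlap in every instrument.

## 4. Logit-Based Estimator and Asymptotic Distribution Theory

In this section $k$ is fixed. Choose positive weights $w_j(Z_{-j},X)$ and regressors $V_j=V_j(Z_{-j},X)$, for example a constant, $X$ and $Z_{-j}$. Write $\mathbb E_n$ for the average over a random sample of size $n$.

**Algorithm 4.1 (Logit-based IV estimator with several instruments).**

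1. For each $j$, run a weighted logit regression of $Z_j$ on $V_j$:
$$
\widehat\theta_j=\arg\max_\theta\ \mathbb E_n\big[w_j\{Z_jV_j^\top\theta-\log(1+e^{V_j^\top\theta})\}\big].
$$
2. Set $\widehat r=\sum_jw_j(Z_j-\Lambda(V_j^\top\widehat\theta_j))$ and $\widehat\beta_w=\mathbb E_n[Y\widehat r]/\mathbb E_n[T\widehat r]$.

With $k=1$, $w_1=1$ and $V_1=X$, this is the estimator of CHLS. Their two alternative conditions can be imposed instrument by instrument.

**Assumption 4.1.** For each $j$, at least one of the following holds.

(a) $e_j=\Lambda(V_j^\top\theta)$ for some $\theta$.

(b) For some $s_j\in[0,1]$ and for both $A=Y$ and $A=T$, the function $s_j\mathbb E[A\mid Z_j=0,Z_{-j},X]+(1-s_j)\mathbb E[A\mid Z_j=1,Z_{-j},X]$ is linear in $V_j$.

Let $\theta_j$ be the population maximizer in Step 1, and put
$$
\tilde e_j=\Lambda(V_j^\top\theta_j),\qquad \tilde r=\sum_jw_j(Z_j-\tilde e_j),\qquad \beta_w=\frac{\mathbb E[Y\tilde r]}{\mathbb E[T\tilde r]}.
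$$
Let $\varphi_j$ be the coefficient in the projection of $Y-\beta_wT$ on $V_j$ with weight $w_j\tilde e_j(1-\tilde e_j)$. Define
$$
\ell=\sum_jw_j(Z_j-\tilde e_j)(Y-\beta_wT-V_j^\top\varphi_j),\qquad \sigma_w^2=\frac{\mathbb E[\ell^2]}{(\mathbb E[T\tilde r])^2},
$$
and let $\widehat\sigma_w$ be the plug-in estimator of $\sigma_w$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 and the regularity conditions in Assumption A.1 hold. Then $\sqrt n(\widehat\beta_w-\beta_w)/\widehat\sigma_w\to_dN(0,1)$, uniformly over distributions and weights that satisfy these conditions with given constants. If Assumption 4.1 also holds, then $\beta_w$ is a convex average of the complier effects $\Delta_g(X)$.*

To approach the bound, fix $\eta>0$ and let $w^\eta(\cdot,x)$ solve
$$
\min_{w_j\ge\eta}\ \mathbb E\Big[\Big(\phi_0-\sum_jw_j(Z_j-e_j)\Big)^2+\eta\sum_jv_jw_j^2\ \Big|\ X=x\Big]. \tag{4.1}
$$

**Corollary 4.1.** *Let Assumptions 3.1 and A.1(i) hold. Suppose that, for every $j$, Assumption 4.1(a) holds and $m(X)$ is linear in $V_j$. Take $w=w^\eta/\sigma^2(X)$. Then $\widehat b_n=\widehat\beta_w-z_{1-\alpha}\widehat\sigma_w/\sqrt n$ meets the requirement of Theorem 3.1, and the probability in (3.1) converges to $\Phi(d/\sigma_w-z_{1-\alpha})$. Moreover, $\sigma_w^2\to1/I_*$ as $\eta\downarrow0$.*

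**Remark 4.1.** The weights can be estimated on a separate pilot subsample of size $o(n)$ and truncated to a fixed compact interval in $(0,\infty)$. By uniformity, Theorem 4.1 then applies conditionally on the pilot, provided Assumption A.1 holds. Errors in the weights do not affect causal interpretability. The solution of (4.1) is continuous in the first stage and the cell probabilities. Consistent pilot estimators of these and of $\sigma^2(X)$ therefore give the variance in Corollary 4.1, as long as the interval contains the range of $w$. ∎

## Appendix A. Regularity Conditions

Sections 2 and 3 need no conditions beyond those stated there. Section 4 uses the following.

**Assumption A.1.** The dimensions of $Z$ and of the $V_j$ are fixed, and for constants $0<c<C$:

(i) $|Y|\le C$, $\|V_j\|\le C$, $\mathbb E[V_jV_j^\top]\succeq cI$ and $\mathbb P(Z=z\mid X)\ge c$;

(ii) $c\le w_j\le C$, $\mathbb E[T\tilde r]\ge c$ and $\mathbb E[\ell^2]\ge c$.

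## Appendix B. Proofs for Section 2

Fix $X=x$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the distribution of $Z$, and let $\mathcal H$ be the subspace of mean-zero functions. Let $\mathcal W$ consist of all $w=(w_1,\dots,w_k)$, where $w_j$ is a real function of $z_{-j}$. Put
$$
\xi_j=Z_j-e_j,\qquad \delta w=\sum_jw_j\xi_j,\qquad (w,w')=\sum_j\mathbb E[v_jw_jw_j'],\qquad |w|^2=(w,w).
$$
With $\nabla f=(\partial_jf)_j$, conditioning on $Z_{-j}$ gives
$$
\langle\delta w,f\rangle=(w,\nabla f). \tag{B.1}
$$
So $L=\delta\nabla$ is self-adjoint on $\mathcal H$, and $\langle Lf,f\rangle=|\nabla f|^2=\sum_j\mathbb E[\mathrm{Var}(f\mid Z_{-j})]$. Its smallest eigenvalue is $\gamma$. We use the same letter for a quadratic form and its symmetric bilinear form.

**Proof of Theorem 2.1.**

*Step 1: two coordinates.* Fix $i\ne j$, and let $\mathbb E_{ij}$ denote expectation given $Z_{-ij}$. Let $\mu_{ab}$ be the conditional probability of $(Z_i,Z_j)=(a,b)$. Define
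$$
\chi(a,b)=\frac{(-1)^{a+b}}{\mu_{ab}},\qquad h_{ij}=\Big(\sum_{a,b}\frac1{\mu_{ab}}\Big)^{-1},\qquad u_{j|i}=\frac{\mathbb E_{ij}[v_jw_j]}{(\mathbb E_{ij}[v_j])^{1/2}} .
$$
Then $\mathbb E_{ij}[\chi^2]=1/h_{ij}$, and $\mathbb E_{ij}[\chi f]=\partial_i\partial_jf$ for all $f$. In particular, $\chi$ is orthogonal to the span of $1,Z_i,Z_j$, which contains $\xi_i$ and $\xi_j$.

The functions of $(Z_i,Z_j)$ orthogonal to $1$ and $Z_i$ form a plane with orthogonal basis $\xi_j,\chi$. The function $w_j\xi_j$ lies in this plane, and $\partial_i\partial_j(w_j\xi_j)=\partial_iw_j$. Hence
$$
w_j\xi_j=u_{j|i}\,\frac{\xi_j}{(\mathbb E_{ij}[v_j])^{1/2}}+h_{ij}\,(\partial_iw_j)\,\chi . \tag{B.2}
$$
Because $Z_i$ and $Z_j$ are binary, $\xi_i$ and $\xi_j$ are the residuals from the linear regressions of each on the other, given $Z_{-ij}$. Their conditional correlation is therefore $-\rho_{ij}$. Multiplying (B.2) by its counterpart for $i$ gives
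$$
\mathbb E_{ij}[w_i\xi_i\,w_j\xi_j]=h_{ij}\,\partial_jw_i\,\partial_iw_j-\rho_{ij}\,u_{i|j}u_{j|i}. \tag{B.3}
$$

*Step 2: an identity on the cube.* With $\sum_{i\ne j}$ running over ordered pairs, define
$$
N(w)=\sum_{i\ne j}\mathbb E[h_{ij}(\partial_iw_j)^2],\qquad
R_\pm(w)=\sum_{i\ne j}\mathbb E[\rho_{ij}^\pm u_{i|j}u_{j|i}],
$$
$$
\Gamma(w)=\sum_{i<j}\mathbb E[h_{ij}(\partial_iw_j-\partial_jw_i)^2].
$$
Note that $\Gamma\ge0$ and $\Gamma(\nabla f)=0$. Expand $\|\delta w\|^2$ using (B.3) and add $\Gamma(w)$. The products $\partial_jw_i\,\partial_iw_j$ cancel, leaving
$$
\|\delta w\|^2+\Gamma(w)=|w|^2+N(w)-R_+(w)+R_-(w). \tag{B.4}
$$
Let $n_j^2=\mathbb E[v_jw_j^2]$. By Cauchy–Schwarz, $\mathbb E[u_{j|i}^2]\le n_j^2$, and so $\mathbb E|u_{i|j}u_{j|i}|\le n_in_j$. Since $\sum_jn_j^2=|w|^2$, we obtain
$$
|R_-(w)|\le\lambda_-|w|^2,\qquad |R_+(w)-R_-(w)|\le\lambda|w|^2. \tag{B.5}
$$
Take $w=\nabla f$, where $Lf=\gamma f$ and $\|f\|=1$. Then (B.4) and (B.5) give $\gamma^2\ge(1-\lambda)\gamma$, so $\gamma\ge1-\lambda$. The matrix defining $\lambda_-$ is non-negative and entrywise below the one defining $\lambda$, so $\lambda_-\le\lambda$. Thus $\tau\le\lambda/(\lambda+\gamma)\le\lambda$.

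*Step 3: the quadratic form.* Define
$$
B(w)=(1+\lambda_-)|w|^2+N(w)-R_+(w).
$$
By (B.4) and (B.5),
$$
\|\delta w\|^2+\Gamma(w)\ \le\ B(w)\ \le\ \|\delta w\|^2+\Gamma(w)+2\lambda_-|w|^2. \tag{B.6}
$$
We need three properties of $B$.

First, $B$ is positive definite. If $B(w)=0$, then $\delta w=0$ and $\partial_iw_j=\partial_jw_i$ for all $i\ne j$. By telescoping, the latter implies $w=\nabla f$ with $f(z)=\sum_jz_jw_j(z_1,\dots,z_{j-1},0,\dots,0)$. Then $|w|^2=\langle\delta w,f\rangle=0$.

Second, let $\phi\in\mathcal H$ and $w=\nabla L^{-1}\phi$. Then $\delta w=\phi$, $\Gamma(w)=0$, and $|w|^2=\langle\phi,L^{-1}\phi\rangle\le\|\phi\|^2/\gamma$. Hence
$$
B(w)\le\kappa\|\phi\|^2,\qquad \kappa=1+2\lambda_-/\gamma .
$$

Third, the pointwise positive and negative parts of any $w$ satisfy $B(w^+,w^-)\le0$. Indeed, $(w^+,w^-)=0$. Next, $\partial_iw_j^+\,\partial_iw_j^-\le0$, because $a^+$ increases and $a^-$ decreases in $a$. So $N(w^+,w^-)\le0$. Finally, $R_+(w^+,w^-)\ge0$, because $u_{j|i}$ is non-negative for non-negative weights.

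*Step 4: truncation.* Apply Lemma E.1, noting that $(\kappa-1)/(\kappa+1)=\tau$. It gives $w$ with $\delta w=\phi$ such that $r=\delta w^+$ has $\|r\|^2\le\|\phi\|^2/(1-\tau^2)$. For every increasing $f$, (B.1) gives
$$
\langle r,f\rangle=(w^+,\nabla f)\ge0,\qquad \langle r-\phi,f\rangle=(w^-,\nabla f)\ge0. \tag{B.7}
$$
This proves (2.3). The construction is continuous in $\phi(\cdot,x)$ and the cell probabilities, so it is measurable in $x$. ∎

**Proof of Corollary 2.1.** Combine (2.1), (2.3) and $\mathbb E[Tr]=\sum_g\mathbb E[\omega_g(X)c_g(r)]$. ∎

**Proof of Corollary 2.2.** Standardize $f_1$ and $f_2$, and suppose that $a=\langle f_1,f_2\rangle<0$. Apply Theorem 2.1 with $\phi=f_1$. By (B.7),
$$
1\le\langle r,f_1-af_2\rangle\le\|r\|\sqrt{1-a^2}\le\sqrt{(1-a^2)/(1-\tau^2)} .
$$
Thus $|a|\le\tau$. ∎

For the equivalence stated in the Introduction, suppose conversely that increasing functions have correlation at least $-\tau$. Then $\|f_1+f_2\|\ge\sqrt{1-\tau^2}\,\|f_1\|$ for all increasing $f_1,f_2\in\mathcal H$. By quadratic programming duality, the least norm of an $r\in\mathcal H$ satisfying the inequalities in (B.7) is the supremum of $\langle\phi,f_1\rangle/\|f_1+f_2\|$ over such pairs. This is at most $\|\phi\|/\sqrt{1-\tau^2}$.

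**Proof of Theorem 2.2.** The weights are averages of $\partial_j\phi\ge0$. Let $\bar w_{j|i}=\mathbb E_{ij}[v_jw_j]/\mathbb E_{ij}[v_j]$. Conditioning on the first step of the algorithm gives
$$
(1+\lambda)w_j+\sum_{i:\,i\ne j}(w_j-\bar w_{j|i})=(1+\lambda)\,\partial_j\phi . \tag{B.8}
$$
Define $B_0(w)=(1+\lambda)|w|^2+N(w)$. By (B.4) and (B.5), it satisfies (B.6) with $\lambda$ in place of $\lambda_-$. So Lemma E.1 applies to $B_0$ with $\kappa=1+2\lambda/\gamma$.

By (B.2), $h_{ij}\,\partial_iw_j\,\partial_iw'_j=\mathbb E_{ij}[v_j(w_j-\bar w_{j|i})w_j']$ for every $w'\in\mathcal W$. Hence (B.8) and (B.1) give
$$
B_0(w,w')=(1+\lambda)(\nabla\phi,w')=(1+\lambda)\langle\phi,\delta w'\rangle .
$$
In the notation of the lemma, $w=(1+\lambda)\delta^\dagger\phi$ and $r=(1+\lambda)S\phi$. Since $\gamma\ge1-\lambda$, we have $(1+\lambda)/\kappa\ge1-\lambda$. The spectrum of $(1+\lambda)S$ therefore lies in $[1-\lambda,1+\lambda]$, and $\|r-\phi\|\le\lambda\|\phi\|$.

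For the last claim, integrate over $X$. The squared correlation between $r$ and $\phi_0$ is at least $1-\bar\lambda^2$, and $\mathbb E[Tr]=\mathbb E[\phi_0r]$. ∎

**Proof of Theorem 2.3.** For a smooth compactly supported vector field $w$, put $\delta w=\sum_j(w_j\partial_j\Psi-\partial_jw_j)$, where $\partial_j$ is now a derivative. Integration by parts gives $\langle\delta w,f\rangle=\mathbb E[w^\top\nabla f]$ for smooth $f$. Since $\partial_i\delta w=\delta(\partial_iw)+(\nabla^2\Psi\,w)_i$, it also gives
$$
\|\delta w\|^2=\mathbb E\Big[\sum_{i,j}\partial_iw_j\,\partial_jw_i+w^\top\nabla^2\Psi\,w\Big].
$$
For $\eta>0$, define
$$
B(w)=\mathbb E\Big[\sum_{i,j}(\partial_iw_j)^2+w^\top\{\nabla^2\Psi-D+(\lambda_-+\eta)I\}w\Big].
$$
Then $B(w)\ge\|\delta w\|^2+\eta\,\mathbb E[w^\top w]$. As the Hessian is bounded, $B^{1/2}$ is equivalent to the norm of the weighted Sobolev space $\mathcal W=H^1(e^{-\Psi})^k$, and $\delta$ extends continuously to $\mathcal W$.

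This space is closed under taking positive parts. In $B(w^+,w^-)$, the derivative terms and the diagonal terms vanish, and the off-diagonal terms are non-positive by (ii). So $B(w^+,w^-)\le0$.

Let $f\in C_c^\infty$ and $\phi=\delta\nabla f$. From $\mathbb E\|\nabla f\|^2=\langle\phi,f\rangle$ and (i), we get $\mathbb E\|\nabla f\|^2\le\|\phi\|^2/\gamma$. The Jacobian of $\nabla f$ is symmetric, so
$$
B(\nabla f)\le\kappa\|\phi\|^2,\qquad\kappa=1+(2\lambda_-+\eta)/\gamma .
$$

Such $\phi$ are dense in $\mathcal H$. To see this, let $u\in L^2$ be orthogonal to all of them. By elliptic regularity, $u$ is smooth and $\delta\nabla u=0$. Testing against $\zeta^2u$, for a cutoff function $\zeta$, gives $\mathbb E[\zeta^2\|\nabla u\|^2]\le4\,\mathbb E[u^2\|\nabla\zeta\|^2]$. Letting $\zeta\uparrow1$ with $\nabla\zeta\to0$ uniformly shows that $u$ is constant. The bounded linear map $\phi\mapsto\nabla f$ thus extends to $\mathcal H$, and Lemma E.1 applies.

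Let $g$ be bounded and increasing. If $w\ge0$ is smooth and compactly supported, then $\langle\delta w,g\rangle=-\int g\,\mathrm{div}(we^{-\Psi})\,dz\ge0$, because $g$ has non-negative distributional derivatives. Cutoff and mollification extend this to all $w\ge0$ in $\mathcal W$. Truncation extends it to all increasing $g\in L^2$.

Hence $r=\delta w^+$ satisfies both inequalities in (B.7), together with the norm bound of Lemma E.1. A weak limit point as $\eta\downarrow0$ satisfies these inequalities and (2.3). The correlation bound follows as in Corollary 2.2. ∎

## Appendix C. Proofs for Section 3

Fix $x$. The optimality conditions for the projection $r_*$ show that $r_*-\pi$ is increasing and that $\langle r_*,\pi\rangle=\|r_*\|^2$. For any increasing $f$, we then have $\|r_*\|^2\le\langle r_*,\pi+f\rangle$, and so
$$
\|r_*\|^2\le\mathrm{Var}(\pi+f). \tag{C.1}
$$

**Proof of Theorem 3.1.**

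*Step 1: comparison of $I_*$ and $I_0$.* Taking $f=0$ in (C.1) gives $I_*\le I_0$. Let $r$ be given by Theorem 2.1 for $\phi=\phi_0$. By (B.7),
$$
\|\phi_0\|^2\le\langle r,\pi\rangle\le\langle r,r_*\rangle\le\|r_*\|\,\|\phi_0\|/\sqrt{1-\tau^2}.
$$
So $\|r_*\|^2\ge(1-\tau^2)\|\phi_0\|^2$. Divide by $\sigma^2(x)$ and integrate.

*Step 2: the family $P_t$.* All bounds in this step are uniform in $x$ by Assumption 3.1. Let $F$ be the distribution of $\varepsilon$ given $x$. Put $q_g(u)=\mathbb P(G=g\mid\varepsilon=u,X=x)$ and $q(z,u)=\sum_gq_g(u)g(z)$.

The monomials $\prod_{j\in J}z_j$, $J\subset\{1,\dots,k\}$, belong to $\mathcal G$ and span all functions on the cube. The zero function also belongs to $\mathcal G$. So there are linear functionals $M_g$ with
$$
\sum_gM_g(f)\,g=f,\qquad\sum_gM_g(f)=0\qquad\text{for all }f.
$$
The function $r_*-\pi$ is bounded and increasing. Decomposing it into its level sets writes it as a constant plus a non-negative combination of members of $\mathcal C$. Adjusting the coefficients of the two constant types, we obtain bounded $a_g$, measurable in $x$, with
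$$
\sum_ga_g\,g=r_*,\qquad\sum_ga_g=0,\qquad a_g\ge\omega_g\ \text{ for }g\in\mathcal C .
$$
Define
$$
p_g^1(u)=q_g(u)+\frac{tu}{\sigma^2}M_g\big(r_*\,q(\cdot,u)\big),\qquad p_g^0(u)=p_g^1(u)-\frac{tu}{\sigma^2}a_g .
$$
These are positive for small $|t|$. Since $\int u\,dF=0$, they have a common integral $\omega_g^t=\omega_g+O(t)$ with respect to $F$, and $\sum_g\omega_g^t=1$.

Under $P_t$, draw $(Z,X)$ as under $P$. Given $X$, and independently of $Z$, let $G=g$ with probability $\omega_g^t$. Given $G=g$, let $Y(1)-\beta-m$ and $Y(0)-m$ have $F$-densities $p_g^1/\omega_g^t$ and $p_g^0/\omega_g^t$, coupled by their quantiles. For the two constant types, redefine the outcome that is never observed so that $Y(1)-Y(0)=\beta+t$. Assumptions 2.1 and 2.2 hold, and $P_0=P$.

For $g\in\mathcal C$,
$$
\Delta_g=\beta+\frac1{\omega_g^t}\int u\,(p_g^1-p_g^0)\,dF=\beta+t\,\frac{a_g}{\omega_g^t},
\qquad \frac{a_g}{\omega_g^t}\ge1-C|t| .
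$$
Thus every $\Delta_g$ is at most $\beta+t+Ct^2$ when $t<0$, and at least $\beta+t-Ct^2$ when $t>0$.

*Step 3: the likelihood ratio.* Put $\psi=r_*(z)u/\sigma^2$. By construction,
$$
\sum_gp_g^1(u)\,g(z)=q(z,u)(1+t\psi),\qquad \sum_gp_g^0(u)\,(1-g(z))=(1-q(z,u))(1+t\psi).
$$
So the observed data have density $1+t\psi$ with respect to $P$, where $u=Y-\beta T-m(X)$. Under $P$, the score $\psi$ is bounded, with mean zero and variance $I_*$.

Fix $d'>d$ and let $t_n=-d'/\sqrt n$. For large $n$, Step 2 gives $\overline\Delta(P_{t_n})\le\beta-d/\sqrt n$. Hence the event $A_n=\{\widehat b_n>\beta-d/\sqrt n\}$ has $\limsup_nP_{t_n}(A_n)\le\alpha$. Under $P$, the sample log-likelihood ratio of $P_{t_n}$ to $P$ converges in distribution to $N(-d'^2I_*/2,\ d'^2I_*)$. The Neyman–Pearson lemma and Le Cam's third lemma give
$$
\limsup_nP(A_n)\le\Phi(d'\sqrt{I_*}-z_{1-\alpha}).
$$
Let $d'\downarrow d$. For upper limits, use $t_n>0$. ∎

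**Proof of Theorem 3.2.** Without controls, $I_*/I_0=\|r_*\|^2/\mathrm{Var}(\pi)$, which is continuous at non-constant $\pi$. Every increasing $\pi$ with values in $[0,1]$ is a mixture of types, and so is a limit of mixtures with all shares positive. Taking $\varepsilon$ to be a random sign independent of $G$ makes these mixtures satisfy Assumption 3.1. It therefore suffices to bound the ratio for one such $\pi$.

Write $k=2l$. Let $\tilde Z_j=Z_j$ for $j\le l$ and $\tilde Z_j=1-Z_j$ for $j>l$.

(i) Let $Q\sim\mathrm{Beta}(a,a)$. Given $Q$, let the $\tilde Z_j$ be independent Bernoulli$(Q)$ variables. With $b=1/(2a+k-1)$,
$$
\mathbb P(\tilde Z_j=1\mid\tilde Z_{-j})=b\Big(a+\sum_{i\ne j}\tilde Z_i\Big).
$$
Since $\rho_{ij}^2=\partial_ie_j\,\partial_je_i$, we have $\rho_{ij}=b$ within each half and $\rho_{ij}=-b$ across halves. Hence $\lambda_-=lb$, $\lambda=(k-1)b$ and $\gamma\ge1-\lambda=2ab$. This gives $\tau\le l/(l+2a)$.

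Let $f_1$ and $f_2$ be the averages of the $Z_j$ in the two halves. From $\mathbb E[Q(1-Q)]=2a\,\mathrm{Var}(Q)$ we get $\mathrm{Corr}(f_1,f_2)=-l/(l+2a)$. Corollary 2.2 then forces $\tau=l/(l+2a)$. This takes every value in $(0,1)$ as $a$ varies, and it equals $\lambda$ when $k=2$.

With $\pi=f_1$ and $f=\tau f_2$, (C.1) bounds the ratio by $1-\tau^2$. Theorem 3.1 gives the reverse inequality for every design.

(ii) Let $s_j=2\tilde Z_j-1$ have joint probabilities proportional to $\exp\{\theta(\sum_js_j)^2/(2k)\}$. This is the Curie–Weiss distribution. The conditional log odds of $s_j=1$ are $(2\theta/k)\sum_{i\ne j}s_i$. So the logit model holds with $|\theta_{ij}|=4\theta/k$, the bounds on $e_j$ hold, and $\lambda\le\theta$ by Remark 2.1.

Use the identity
$$
\exp\{\theta y^2/(2k)\}\ \propto\int\exp\{Hy-kH^2/(2\theta)\}\,dH .
$$
It shows that the $s_j$ are independent with mean $\tanh H$, given a variable $H$ whose density is proportional to $\exp\{k(\log\cosh H-H^2/(2\theta))\}$. The function multiplying $k$ vanishes at zero and, since $\theta>1$, has a positive maximum. Hence $\mathbb P(|H|\le H_0)\le C_1e^{-c_1k}$ for some positive $H_0,c_1,C_1$ depending only on $\theta$.

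Let $g_1$ and $g_2$ indicate that a majority of the $Z_j$ equal one in the first and second halves. As $l$ is odd, symmetry gives $\mathrm{Var}(g_1)=1/4$. If the sum of the $s_j$ in each half has the sign of $H$, then $g_1+g_2=1$. Hoeffding's inequality gives
$$
\mathrm{Var}(g_1+g_2)\le\mathbb P(g_1+g_2\ne1)\le C_1e^{-c_1k}+2e^{-l\tanh^2(H_0)/2}.
$$
Apply (C.1) with $\pi=g_1$ and $f=g_2$. ∎

## Appendix D. Proofs for Section 4

**Proof of Theorem 4.1.** The argument adapts that of CHLS. Take any sequence of distributions and weights satisfying Assumption A.1 with fixed constants.

We have $c\le e_j\le1-c$, and therefore $e_jy-\log(1+e^y)\le-c|y|$. The population criterion at $\theta$ is thus at most $-c^2\,\mathbb E|V_j^\top\theta|\le-c^3\|\theta\|/C$. At zero it is at least $-C\log2$. So the $\theta_j$ are uniformly bounded.

On bounded sets, the sample Hessian is negative definite and bounded away from singularity, with probability tending to one. The score at $\theta_j$ is $O_p(n^{-1/2})$, and third derivatives are bounded. Concavity and a Taylor expansion give
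$$
\widehat\theta_j-\theta_j=\big(\mathbb E[w_j\tilde e_j(1-\tilde e_j)V_jV_j^\top]\big)^{-1}\mathbb E_n[w_jV_j(Z_j-\tilde e_j)]+O_p(n^{-1}).
$$
A second expansion gives
$$
\mathbb E_n[(Y-\beta_wT)\widehat r]=\mathbb E_n[\ell]+O_p(n^{-1}),\qquad \mathbb E_n[T\widehat r]=\mathbb E[T\tilde r]+o_p(1).
$$
The variable $\ell$ is bounded and has mean zero. The Lindeberg theorem and the law of large numbers give the normal limit and $\widehat\sigma_w/\sigma_w\to_p1$. Since the sequence was arbitrary, the convergence is uniform.

For the second claim, let $A\in\{Y,T\}$ and $m_A=\mathbb E[A\mid Z,X]$. Let $\bar m_{A,j}$ be the function in Assumption 4.1(b), with any $s_j\in[0,1]$ if (a) holds. Direct calculation gives
$$
\mathbb E[A(Z_j-\tilde e_j)\mid Z_{-j},X]=\bar m_{A,j}\,(e_j-\tilde e_j)+\tilde v_j\,\partial_jm_A,
$$
where $\tilde v_j=s_je_j(1-\tilde e_j)+(1-s_j)\tilde e_j(1-e_j)\ge0$.

After multiplication by $w_j$, the first term has mean zero. Under (a), this is because $\tilde e_j=e_j$. Under (b), it follows from the logit first-order condition. Also $\partial_jm_T=\sum_g\omega_g\partial_jg$ and $\partial_jm_Y=\sum_g\omega_g\Delta_g\partial_jg$. So $\beta_w$ has the form (2.1), with $c_g$ replaced by $\sum_j\mathbb E[w_j\tilde v_j\,\partial_jg\mid X]\ge0$. ∎

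**Proof of Corollary 4.1.** Problem (4.1) is strictly convex. Its solution is continuous on the compact set of possible first stages and cell probabilities. So $w$ is bounded and bounded away from zero.

Under $P$, we have $\tilde e_j=e_j$, $\beta_w=\beta$ and $V_j^\top\varphi_j=m(X)$. Thus $\ell=\tilde r\varepsilon$ and $\sigma_w^2=\mathrm{AV}(\tilde r)$. All types are present, so $\mathbb E[T\tilde r]>0$ and $\mathbb E[\ell^2]>0$. By continuity, Assumption A.1 holds with common constants for all $P_t$ with small $|t|$. Assumption 4.1(a) also holds for them, because the distribution of $(Z,X)$ is unchanged. Theorem 4.1 gives the claims about $\widehat b_n$.

For the last claim, fix $x$ and write $r_*=\delta w_*$ with $w_*\ge0$. By (B.1), $\sum_j\mathbb E[v_jw_{*j}]=\langle r_*,\sum_jZ_j\rangle$, so $w_*$ is bounded uniformly in $x$. Comparing $w^\eta$ with the feasible point $w_*+\eta$ gives
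$$
\|\phi_0-\delta w^\eta\|^2\le\|\phi_0-r_*\|^2+O(\eta).
$$
Since $r_*$ is the projection onto a convex set containing $\delta w^\eta$, it follows that $\|\delta w^\eta-r_*\|^2=O(\eta)$, uniformly in $x$. Hence $\mathrm{AV}(\tilde r)\to\mathrm{AV}(r_*/\sigma^2(X))=1/I_*$. ∎

## Appendix E. Auxiliary Lemma

**Lemma E.1.** *Let $\mathcal W$ and $\mathcal H$ be real Hilbert spaces, with inner products $B$ and $\langle\cdot,\cdot\rangle$. Let $\delta:\mathcal W\to\mathcal H$ be linear, with $\|\delta w\|^2\le B(w,w)$ for all $w$. Suppose that, for some $\kappa\ge1$, every $\phi\in\mathcal H$ equals $\delta w$ for some $w$ with $B(w,w)\le\kappa\|\phi\|^2$. Let $\delta^\dagger$ be the adjoint of $\delta$, and put $S=\delta\delta^\dagger$ and $\tau=(\kappa-1)/(\kappa+1)$.*

*Then $\kappa^{-1}I\preceq S\preceq I$, and $w=\delta^\dagger S^{-1}\phi$ satisfies $\delta w=\phi$. If this $w$ is written as $w^+-w^-$ with $B(w^+,w^-)\le0$, then*
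$$
\|\delta w^+\|^2\le\|\phi\|^2/(1-\tau^2).
$$

**Proof.** The map $\delta$ is a contraction, so $S\preceq I$. Given $\phi$, choose $w'$ with $\delta w'=\phi$ and $B(w',w')\le\kappa\|\phi\|^2$. Then
$$
\|\phi\|^2=B(w',\delta^\dagger\phi)\le\sqrt\kappa\,\|\phi\|\,\langle S\phi,\phi\rangle^{1/2}.
$$
So $S\succeq\kappa^{-1}I$, and $K=S^{-1}$ has spectrum in $[1,\kappa]$.

Let $r=\delta w^+$, and assume $r\ne0$. By Cauchy–Schwarz,
$$
\langle r,Kr\rangle=B(w^+,\delta^\dagger Kr)\le B(w^+,w^+)^{1/2}\langle r,Kr\rangle^{1/2}.
$$
Together with $B(w^+,w^-)\le0$, this gives
$$
\langle r,Kr\rangle\le B(w^+,w^+)\le B(w^+,w)=\langle r,K\phi\rangle\le\|Kr\|\,\|\phi\| .
$$
On the other hand, $(K-I)(\kappa I-K)\succeq0$ yields Kantorovich's inequality:
$$
(1+\kappa)\langle r,Kr\rangle\ge\|Kr\|^2+\kappa\|r\|^2\ge2\sqrt\kappa\,\|Kr\|\,\|r\| .
$$
Therefore $\|r\|\le\frac{1+\kappa}{2\sqrt\kappa}\|\phi\|=\|\phi\|/\sqrt{1-\tau^2}$. ∎

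## References

Blandhol, C., J. Bonney, M. Mogstad and A. Torgovitsky (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Boudou, A.-S., P. Caputo, P. Dai Pra and G. Posta (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis* 232.

Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.

Chetverikov, D., J. Hahn, Z. Liao and S. Sheng (2023). Logit-based alternatives to two-stage least squares. arXiv preprint.

Chow, C. P. and H. Kasahara (2026). When is GMM actually LATE? Weighting matrices and causal interpretation in overidentified IV. arXiv:2604.07131.

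Fei, Y. and R. Ferreira Pinto Jr. (2025). On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685.

Fortuin, C. M., P. W. Kasteleyn and J. Ginibre (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics* 22.

Goff, L. (2024). A vector monotonicity assumption for multiple instruments. *Journal of Econometrics* 241, 105735.

Hahn, J., G. Kuersteiner, A. Santos and W. Willigrod (2024). Overidentification in shift-share designs. arXiv:2404.17049.

Helffer, B. and J. Sjöstrand (1994). On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics* 74.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Kassabov, M. (2011). Subspace arrangements and property T. *Groups, Geometry, and Dynamics* 5.

Mogstad, M., A. Torgovitsky and C. R. Walters (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review* 111.

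Mukherjee, S. and V. Winstein (2026). Approximate FKG inequalities for phase-bound spin systems, with applications to central limit theorems for exponential random graphs. arXiv:2601.07169.

Peyre, R. (2010). Tensorizing maximal correlations. arXiv:1004.1602.

Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.
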